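# Candidate screening under an unknown skill distribution and the price of ignorance

Claude

*Autonomous unpublished manuscript*

## Abstract

An employer who screens candidates with repeated noisy tests needs to know the skill distribution in order to allocate the tests optimally. We determine what it costs not to know it. First, we show that a fixed elimination tournament with $N(2+\ln N)$ tests does at least as well as every adaptive policy with $N$ tests, including the Bayes-optimal one. The comparison is by stochastic dominance of the hire's skill. It holds for every $N$ and every skill distribution, under both Bernoulli and Gaussian tests. Next, we show that the logarithm is necessary, even with two skill levels. Finally, we find the sharp minimax constant for Bernoulli tests. In particular, finding a biased coin with error probability $\delta$ and unknown parameters takes asymptotically $(1-\delta)\ln(1/q)/(\sqrt{2\pi e}\,q)$ tests in the worst case. Here $q$ is the fraction of biased coins times their squared standardized bias.

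## 1 Introduction

Suppose that an employer has one position to fill, many applicants, and a limited number of interviews. She can interview many applicants briefly or a few at length, and she can change course as results arrive. The right balance depends on the pool. If skilled applicants are rare but easy to recognize, she should move on quickly. If they are common but only slightly better than the rest, she should be patient.

Cohen, Lipton and Mansour [7] study this trade-off with two skill levels and known parameters. They analyze a greedy policy, discuss how its parameters can be estimated, and leave extensions to Gaussian skills for future work. In practice the employer may not even know the shape of the skill distribution. The part that matters most, its upper tail, is hard to learn before a good candidate has been found.

We ask how well a single procedure can do on all pools at once, and give three answers.

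1. **One tournament matches every informed policy** (Theorem 2). In round $n$, test the $\lfloor N/n\rfloor+1$ remaining candidates with the highest total scores. For every skill distribution and every bar, the winner clears the bar at least as often as the hire of any adaptive policy with $N$ tests. The tournament uses at most $N(2+\ln N)$ tests.
2. **The logarithm is necessary** (Theorem 5 and Corollary 6). Every procedure with this property needs $\Omega(N\ln N)$ tests.
3. **The minimax constant is $\sqrt{2\pi e}$** (Theorems 8 and 9). For Bernoulli tests we determine the limiting minimax error with a fixed budget, and the minimax expected number of tests with a fixed error probability.

### 1.1 Related work

With two skill levels, our problem is the *most biased coin* problem. For known parameters, optimal policies were found by Lai, Poor, Xin and Georgiadis [12] and by Chandrasekaran and Karp [6]. At a fixed error probability they use $O(1/q)$ tests.

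The two closest papers treat unknown parameters. Jamieson, Haas and Recht [11] give a parameter-free policy whose cost exceeds $1/q$ by logarithmic factors, and they raise the question of arbitrary skill distributions. For a budget of $T$ tests, de Heide, Cheshire, Ménard and Carpentier [8] obtain an error exponent of order $qT/\ln T$ without knowing the parameters, and show that order $qT$ cannot be exceeded. To our knowledge, it was open whether any logarithmic loss is necessary.

For general skill distributions, Carpentier and Valko [5] give rates under tail assumptions. Hyperband [14] and the algorithms of Zhao, Stephens, Szepesvári and Jun [17] have guarantees in terms of gaps and quantiles, up to constants and logarithmic factors. Guha and Munagala [9] approximate Bayes-optimal policies when the prior is given. Theorem 2 compares directly with the Bayes-optimal policy and does not use the prior.

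The tournament itself is not new. Up to rounding, it is the Successive Rejects algorithm of Audibert, Bubeck and Munos [1]. Spending equal effort on every scale, at a logarithmic overhead, is also the idea behind universal restart schedules [15]. Gupta and Miescke [10] proved optimality properties of keeping the highest scorers, among procedures that advance stage by stage. Our coupling covers arbitrary adaptive policies, which may use one candidate's late results to decide on another's early tests. Trading extra resources for knowledge of a prior is in the spirit of Bulow and Klemperer [4].

Two further ideas are borrowed. The critical role of the boundary $\sqrt n$ for random walks goes back to Blackwell and Freedman [2] and Breiman [3]. Realizing prescribed conditional probabilities through a reverse-time martingale comes from work on Bernoulli factories [13, 16].

## 2 The Bernoulli and Gaussian Models

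The pool contains $K\le\infty$ candidates. Their hidden skills $\theta_i$ are drawn independently from a distribution $\mu$. Given the skills, all test results are independent.

- In the **Bernoulli model**, $\theta_i\in(0,1)$. A test of candidate $i$ returns $1$ with probability $\theta_i$, and $0$ otherwise.
- In the **Gaussian model**, $\theta_i\in\mathbb R$. A test returns $\theta_i$ plus centered normal noise of a fixed variance.

The distribution $\mu$ is arbitrary in both models. A candidate's *score* $S_n$ is the sum of her first $n$ results.

A *policy* repeatedly chooses a candidate to test, and eventually hires one. It may randomize, use all past results, return to earlier candidates, and hire an untested candidate. An *informed* policy may also depend on $\mu$ and on the noise level. We write $\theta(\pi)$ for the skill of the candidate hired by $\pi$.

A *tournament* is specified by capacities $k_1\ge\dots\ge k_m\ge1$. Round 1 tests $k_1$ candidates once each. Round $n$ tests once each of the $k_n$ highest scorers among those tested in round $n-1$. The highest scorer of round $m$ is hired. Ties are broken by index.

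Throughout, $\kappa=\sqrt{2\pi e}\approx4.13$. All proofs are in the appendix.

## 3 Analysis of the Harmonic Tournament

Say that a policy *fits* the capacities $k_1,\dots,k_m$ if the following always hold:

- at most $k_n$ candidates receive an $n$-th test, for each $n\le m$;
- nobody receives more than $m$ tests;
- the hire receives exactly $m$ tests.

The tests may be given in any adaptive order. This freedom turns out to be of no use.

**Lemma 1.** *In either model, let $H$ be a tournament and let $\pi$ be an informed policy that fits its capacities. Then $\Pr[\theta(H)>b]\ge\Pr[\theta(\pi)>b]$ for every $b$.*

The proof matches each test of $\pi$, at the moment it is requested, to a tournament test of a candidate whose score is at least as high. The matching looks at randomness that $\pi$ has not yet used, so the main point is to show that it preserves the law of both processes.

A policy with $N$ tests can give an $n$-th test to at most $N/n$ candidates. We therefore define the *harmonic tournament* $H_N$ by
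$$m=N,\qquad k_n=\min\{K,\lfloor N/n\rfloor+1\}.$$

**Theorem 2.** *In either model, for every $\mu$, $K$ and $N$, and every informed policy $\pi$ that uses at most $N$ tests,*
$$\Pr[\theta(H_N)>b]\ \ge\ \Pr[\theta(\pi)>b]\qquad\text{for every } b.$$
*The tournament $H_N$ uses at most $N(2+\ln\min\{K,N\})$ tests.*

Thus $H_N$ does as well as the Bayes-optimal $N$-test policy for every increasing utility of skill. It needs no knowledge of the utility, the pool or the noise level.

**Remark 3.** The proof uses only that the score is a sufficient statistic, and that both the posterior and the next result are stochastically increasing in it. It therefore applies to every one-parameter natural exponential family of tests.

## 4 The Price of Unknown Parameters

We now take Bernoulli tests and $K=\infty$. Fix a bar $b\in(0,1)$ and put $\sigma^2=b(1-b)$. A policy *errs* if it hires a candidate with $\theta\le b$. The *signal* of a pool is
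$$q_b(\mu)=\frac1{\sigma^2}\int(\theta-b)_+^2\,d\mu(\theta).$$

In a *two-level pool*, a candidate is skilled with probability $p\le1/2$. Skilled candidates have $\theta=b+\sigma\rho$, where $\rho>0$, and the others have $\theta=b$. The signal is then $q=p\rho^2$. Unlike in [7], the two pass rates need not be symmetric about $1/2$, so one does not reveal the other.

Given a small $q$, we index the two-level pools of signal $q$ by their gap $\rho$, and set
$$\ell=\ln(1/q),\qquad I_q=[\,\ell\sqrt q,\ 1/\ell\,].$$
Pools with $\rho\in I_q$ have $p\le\ell^{-2}$.

### 4.1 A lower bound

An informed employer can handle all of these pools at the same cost. She uses the greedy policy of [6, 7, 12], which drops a candidate as soon as the posterior falls below the prior. The following estimate is standard.

**Lemma 4.** *As $q\to0$, uniformly over $\rho\in I_q$, an informed greedy policy errs with probability $o(1)$ and uses at most $(2+o(1))/q$ tests in expectation.*

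An uninformed employer must pay separately for each scale of $\rho$. For a Borel set $\Gamma\subseteq I_q$, let $|\Gamma|=\int_\Gamma d\rho/\rho$. Note that $|I_q|=(1/2-o(1))\ell$.

**Theorem 5.** *Let $|\Gamma|>0$, draw $\rho$ from $\Gamma$ with density proportional to $1/\rho$, and put*
$$T_0=\frac{2|\Gamma|}{\kappa q}.$$
*Consider a policy that may depend on $b$, $q$ and $\Gamma$, but not on $\rho$. Let $\bar e$ be its error probability and $\bar T$ its expected number of tests, both averaged over $\rho$.*

*(a) If it never uses more than $T$ tests, then $\bar e\ge(1-o(1))\exp\big(-(1+o(1))T/T_0\big)$.*

*(b) In general, $\bar e+\bar T/T_0\ge1-o(1)$.*

*The $o(1)$ terms tend to zero with $q$, uniformly over $\Gamma$, $T$ and the policy.*

The theorem covers, in particular, policies that first estimate the parameters and then optimize. It shows that the overhead in Theorem 2 has the right order.

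**Corollary 6.** *Let $N$ be large. Suppose that a single policy with at most $T$ tests errs, on every two-level pool, no more often than the best informed policy with $N$ tests. Then $T\ge N\ln N/23$.*

### 4.2 A fixed number of tests

The proof of Theorem 5 suggests the rule that should be optimal: keep a candidate while her score is at least one standard deviation above $nb$. A randomized version of this rule can be analyzed directly.

**Lemma 7.** *There is a randomized rule, depending only on $b$, that decides after each test whether to keep a candidate and has the following properties. Let $P_n(\theta)$ be the probability that a candidate of skill $\theta$ is still kept after $n$ tests.*

*(a) $P_n(\theta)\ge(\theta-b)_+^2$ for all $n$ and $\theta$.*

*(b) For every $\epsilon>0$ there are $C$ and $n_*$ such that, for all $n\ge n_*$ and all $\theta$,*
$$P_n(\theta)\le\frac{(1+\epsilon)\sigma^2}{\kappa n}+C(\theta-b)_+^2 .$$

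The number of survivors decays like $1/n$, as do the harmonic capacities. By Lemma 1, a tournament with room for these survivors inherits the rule's performance without knowing $b$.

To make room at both ends, let $g=\lceil(\ln N)^{1/3}\rceil+1$ for $N\ge3$. Define the *padded tournament* $H_N^+$ by
$$m=gN,\qquad k_n=\begin{cases}gN,&n\le g,\\ \lfloor N/n\rfloor+g,&n>g.\end{cases}$$
It uses at most $N(1+\ln N)+2g^2N=(1+o(1))N\ln N$ tests.

**Theorem 8.** *Fix $b\in(0,1)$ and $c>0$. Then*
$$\limsup_{N\to\infty}\ \sup_{\mu:\ q_b(\mu)\ge c/N}\ \Pr[\theta(H_N^+)\le b]\ \le\ e^{-\kappa c}.\tag{1}$$
*Moreover, with the infimum taken over all policies that use at most $T$ tests,*
$$\lim_{T\to\infty}\ \inf_\pi\ \sup_{\mu:\ q_b(\mu)\ge c\ln T/T}\ \Pr[\theta(\pi)\le b]\ =\ e^{-\sqrt{2\pi e}\,c}.\tag{2}$$

The policies in (2) may know $b$ and $c$. The padded tournament attains the limit for all $b$ and $c$ simultaneously.

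### 4.3 A dynamic number of tests

Call a policy *$\delta$-correct* if, on every two-level pool, it stops almost surely and errs with probability at most $\delta$. Let $C_\pi(b,q)$ be the supremum of its expected number of tests over the two-level pools with lower level $b$ and signal $q$.

**Theorem 9.** *Fix $\delta\in(0,1)$. Every $\delta$-correct policy satisfies*
$$\liminf_{q\to0}\frac{C_\pi(b,q)}{\ln(1/q)/q}\ \ge\ \frac{1-\delta}{\sqrt{2\pi e}},$$
*even if it is told $b$ and $q$. Conversely, for every $\gamma>0$ there is a $\delta$-correct policy that knows none of $b,p,\rho$ and satisfies, for every $b$,*
$$\limsup_{q\to0}\frac{C_\pi(b,q)}{\ln(1/q)/q}\ \le\ \frac{1-\delta+\gamma}{\sqrt{2\pi e}}.$$

## 5 Fairness Considerations

Suppose that each of several groups is screened to produce a nominee, and that a regulator requires the same procedure in every group. When noise levels differ, a common threshold policy cannot equalize error rates [7].

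Theorem 2 offers a different guarantee. If $H_N$ is run within each group, then all groups receive the same number of tests under the same rule. Each group's nominee is stochastically at least as skilled as the nominee of any $N$-test procedure designed for that group. The groups may differ in both skill and noise.

A common procedure does have a cost, which grows with the range of test quality that it must cover.

**Corollary 10.** *Consider groups whose two-level pools share $b$ and $q$, and whose gaps range over $[\rho_1,\rho_2]\subseteq I_q$. Under any common $\delta$-correct policy, some group needs at least*
$$(1-\delta-o(1))\,\frac{\ln(\rho_2/\rho_1)}{\sqrt{2\pi e}}$$
*times as many tests in expectation as under its own informed greedy policy.*

## 6 Discussion and Future Work

Knowledge of the pool and unrestricted adaptivity are together worth at most a logarithmic factor in the number of tests, and in the worst case they are worth that much. An employer who pays this factor can fix the size of every round in advance and rank candidates by total score.

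Three questions remain. The best leading constant in Theorem 2 lies between $1/23$ and $1$ for Bernoulli tests, and we do not know its value. The upper bound in Theorem 8 concerns a constant error probability, and it would be useful to extend it to vanishing ones. Finally, our coupling uses independence of the skills. We do not know whether Theorem 2 holds for a fixed list of skills presented in random order.

## References

1. J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
2. D. Blackwell, D. Freedman. A remark on the coin tossing game. *Ann. Math. Statist.*, 1964.
3. L. Breiman. First exit times from a square root boundary. Fifth Berkeley Symposium, 1967.
4. J. Bulow, P. Klemperer. Auctions versus negotiations. *Amer. Econ. Rev.*, 1996.
5. A. Carpentier, M. Valko. Simple regret for infinitely many armed bandits. ICML, 2015.
6. K. Chandrasekaran, R. Karp. Finding a most biased coin with fewest flips. COLT, 2014.
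7. L. Cohen, Z. C. Lipton, Y. Mansour. Efficient candidate screening under multiple tests and implications for fairness. arXiv, 2019.
8. R. de Heide, J. Cheshire, P. Ménard, A. Carpentier. Bandits with many optimal arms. NeurIPS, 2021.
9. S. Guha, K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
10. S. S. Gupta, K. J. Miescke. Sequential selection procedures: a decision theoretic approach. *Ann. Statist.*, 1984.
11. K. Jamieson, D. Haas, B. Recht. The power of adaptivity in identifying statistical alternatives. NeurIPS, 2016.
12. L. Lai, H. V. Poor, Y. Xin, G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inform. Theory*, 2011.
13. K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms*, 2011.
14. L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.
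15. M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.
16. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
17. Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.

## Appendix A: Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 1.** By conditioning on its internal randomness, we may assume that $\pi$ is deterministic.

Given any history, the skills are independent. The posterior of a candidate with $n$ tests and score $s$ is proportional to
$$\theta^s(1-\theta)^{n-s}\,\mu(d\theta)\qquad\text{or}\qquad e^{(\theta s-n\theta^2/2)/\nu}\,\mu(d\theta),$$
where $\nu$ is the Gaussian noise variance. These posteriors have monotone likelihood ratio in $s$. Hence both the posterior and the law of the next result are stochastically increasing in $s$.

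By the quantile construction, we can therefore generate scores as $S_n=G_n(S_{n-1},U)$. Here $U$ is a fresh uniform variable and $G_n$ is nondecreasing in its first argument.

Let $\Omega=\prod_{n\le m}(0,1)^{k_n}$ with Lebesgue measure. We drive each process by a point of $\Omega$.

- *The policy, driven by $u$.* The $j$-th time that $\pi$ gives someone an $n$-th test, call her current score $s_{n,j}$ a *request* in row $n$. Her new score is $G_n(s_{n,j},u_{n,j})$. Row $n$ receives $J_n\le k_n$ requests.
- *The tournament, driven by $w$.* The entrants of round $n$ occupy *slots* with scores $a_{n,1}\ge\dots\ge a_{n,k_n}$. The new score of slot $r$ is $G_n(a_{n,r},w_{n,r})$. The numbers $a_{n,r}$ depend only on rows $1,\dots,n-1$ of $w$.

Each process has the correct law when its driving point is uniform.

*Step 1: a map $\Phi:u\mapsto w$.* Run $\pi$ on $u$ and record all requests. Then build $w$ row by row. When we reach row $n$, its slot scores are already determined. For $j=1,\dots,J_n$ in order, assign request $j$ to the free slot $r(j)$ of smallest score among those with score at least $s_{n,j}$, breaking ties by index. Assign the indices $j>J_n$ to the remaining slots in increasing order. Set $w_{n,r(j)}=u_{n,j}$.

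We must show that a suitable slot always exists. We prove this by induction on $n$, together with
$$\#\{j:s_{n,j}>y\}\le\#\{r:a_{n,r}>y\}\qquad\text{for all }y.\tag{3}$$
For $n=1$ all scores are zero, so (3) holds.

Assume (3) for row $n$, and suppose that request $j$ finds no suitable slot. Some slot is free, since $j\le k_n$. Let $y<s_{n,j}$ be the largest score of a free slot. Every slot with score above $y$ is taken. Each was taken by a request above $y$, because a request of at most $y$ would have preferred the free slot of score $y$. Counting request $j$ as well contradicts (3).

So row $n$ is matched. By monotonicity of $G_n$, the new score of each request is at most the new score of its slot. The requests of row $n+1$ are new scores of distinct requests of row $n$, and there are at most $k_{n+1}$ of them. The number of them above $y$ is therefore at most
$$\min\big\{k_{n+1},\ \#\{r:G_n(a_{n,r},w_{n,r})>y\}\big\}=\#\{r:a_{n+1,r}>y\}.$$
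This is (3) for row $n+1$.

*Step 2: $\Phi$ is injective.* Given $w=\Phi(u)$, compute all the slot scores. Now replay $\pi$ in its own time order. When it makes request $j$ in row $n$, the slot $r(j)$ is determined by the slot scores and the requests made so far in that row. We recover $u_{n,j}=w_{n,r(j)}$, which determines the test result and hence the next action of $\pi$. When $\pi$ stops, the unused slots give the remaining coordinates of $u$.

*Step 3: $\Phi$ preserves measure.* The space $\Omega$ splits into finitely many measurable sets, on each of which $\Phi$ is a fixed permutation of coordinates. Their images are disjoint by Step 2, and their measures sum to one. Hence $\Phi(u)$ is uniform when $u$ is.

We have thus coupled the two processes. The hire of $\pi$ corresponds to a request in row $m$, so her final score is at most that of the tournament's winner. Both have taken $m$ tests. The posterior probability of $\{\theta>b\}$ is nondecreasing in the score, and taking expectations completes the proof. ∎

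**Proof of Theorem 2.** After $\pi$ has chosen its hire, test her until she has taken $N$ tests, and ignore the results. At most $\min\{K,\lfloor N/n\rfloor+1\}$ candidates now receive an $n$-th test, so Lemma 1 applies. With $K'=\min\{K,N\}$,
$$\sum_{n\le N}k_n\le N+\int_0^N\min\{K',N/x\}\,dx=N(2+\ln K').\qquad∎$$

### A.2 Proofs from Section 4.1

**Proof of Lemma 4.** Let $\Lambda_n$ be the log-likelihood ratio, skilled against unskilled, of the current candidate. Use the subscripts $1$ and $0$ for the two types. The steps of $\Lambda_n$ are $O(\rho)$, and their means under the two types are $\pm(1+o(1))\rho^2/2$. Reject when $\Lambda_n<0$, and hire when $\Lambda_n\ge2\ln(1/p)$.

Let $\zeta$ be the first time that $\Lambda_n<0$, ignoring the upper barrier, and let $\omega=\mathbb E_0[-\Lambda_\zeta]$. Wald's identity and a change of measure give
$$\mathbb E_0\zeta=(2+o(1))\,\omega/\rho^2,\qquad \Pr\nolimits_1[\zeta=\infty]=1-\mathbb E_0e^{\Lambda_\zeta}=(1+o(1))\,\omega.$$

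So a skilled candidate is hired with some probability $\beta\ge(1-o(1))\omega$. By Wald's identity, she takes $O(\beta\ln(1/p)/\rho^2)$ tests in expectation. An unskilled candidate is hired with probability at most $p^2\beta$, again by change of measure.

The error probability is therefore at most $p$. The expected total number of tests is at most
$$\frac{\mathbb E_0\zeta+O(p\beta\ln(1/p)/\rho^2)}{p\beta}\le\frac{2+o(1)+O(p\ln(1/p))}{q}.$$
Since $p\le\ell^{-2}$, both claims follow. ∎

For Theorem 5 we need a potential function. Let $V(z)=0$ for $z\le1$, and
$$V(z)=(z-1)^2+\int_1^z(z-s)^2e^{(s^2-1)/2}\,ds\qquad\text{for }z>1.$$
Put $v(\tau,x)=\tau V(x/\sqrt\tau)$ for $\tau>0$, and $v(0,0)=0$.

**Lemma 11.** *Let $\tau>0$ or $(\tau,x)=(0,0)$.*

*(a) For a standard Brownian motion $B$ and a positive stopping time $\zeta$ of finite mean,*
$$\mathbb E\,v(\tau+\zeta,x+B_\zeta)\le v(\tau,x)+\mathbb E\zeta.$$

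*(b) As $A\to\infty$, uniformly in $(\tau,x)$,*
$$\int_0^\infty\big(e^{\lambda x-\lambda^2\tau/2}-A\big)_+\frac{d\lambda}{\lambda^3}\le\Big(\frac\kappa2+o(1)\Big)v(\tau,x).$$

**Proof.** We have $V(1)=V'(1)=0$ and $V''(1+)=2$. For $z>1$ we have $V'''(z)=2e^{(z^2-1)/2}$. L'Hôpital's rule gives
$$V(z)\sim2e^{-1/2}z^{-3}e^{z^2/2}\qquad(z\to\infty).\tag{4}$$

(a) Let $\Psi=V''-zV'+2V$, so that $\partial_\tau v+\frac12\partial_x^2v=\Psi/2$. Then $\Psi(1+)=2$ and $\Psi'(1+)=0$. For $z>1$ we have $\Psi''=V''''-zV'''=0$. Hence $\Psi=2$ for $z>1$, while $\Psi=0$ for $z<1$.

Since $V'$ is locally Lipschitz, Itô's formula applies and shows that $v$ has drift at most $1$. For $\tau>0$ the claim follows by localization and Fatou's lemma, because $v\ge0$.

For $\tau=0$, apply this bound from a time $s>0$ to the time $\max\{\zeta,s\}$. With $Z$ standard normal, $\mathbb Ev(s,B_s)=s\,\mathbb EV(Z)$, and $\mathbb EV(Z)$ is finite by (4). Let $s\to0$ and use Fatou's lemma again.

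(b) The case $\tau=0$ is trivial. Otherwise put $z=x/\sqrt\tau$ and $u=\lambda\sqrt\tau$. The integral equals
$$\tau\int_0^\infty\big(e^{z^2/2-(u-z)^2/2}-A\big)_+u^{-3}\,du.$$
It vanishes unless $z>\sqrt{2\ln A}$, so we may assume that $z$ is large. For $A\ge e$, the integrand vanishes when $u<1/z$.

The range $1/z\le u\le z-\sqrt z$ contributes at most $\tau z^4e^{z^2/2-z/2}$. The remaining range contributes at most $\tau\sqrt{2\pi}\,(z-\sqrt z)^{-3}e^{z^2/2}$. By (4), the sum of these bounds divided by $\tau V(z)$ tends to $\sqrt{2\pi e}/2$. ∎

**Proof of Theorem 5.** Write $\langle\cdot\rangle$ for the average over $\rho$, and recall that $p=q/\rho^2\le\ell^{-2}$. Let $\mathcal T$ be the number of tests used. We may assume that $\bar T<\infty$.

*Step 1: embedding the tests.* Give each candidate an independent Brownian motion, with drift $\lambda$ if she is skilled and drift $0$ otherwise. To test her, run it until its increment leaves $(-b/\sigma,(1-b)/\sigma)$. Report a pass if it exits at the top.

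With drift $0$, the pass probability is $b$ and the mean duration is $1$. With drift $\lambda$, the pass probability is the analytic function
$$\frac{1-e^{-2\lambda b/\sigma}}{1-e^{-2\lambda/\sigma}}=b+\sigma\lambda+O(\lambda^2).$$
Choose $\lambda=\lambda(\rho)$ so that it equals $b+\sigma\rho$. The reported results then have exactly the required law. Uniformly on $I_q$, we have $\lambda/\rho\to1$ and $d\lambda/d\rho\to1$.

Let $\mathcal F_t$ be generated by the policy's randomness and the paths used in the first $t$ tests. If candidate $i$'s motion has run for time $\tau_i$ and is at $x_i$, put
$$L_i=e^{\lambda x_i-\lambda^2\tau_i/2}.$$
Untested candidates have $L_i=1$. Let $\Pr_0$ be the law under which everyone is unskilled. On $\mathcal F_t$, the law $\Pr_\rho$ has density $\prod_i(1-p+pL_i)$ with respect to $\Pr_0$. Requiring in addition that candidate $j$ be unskilled replaces the $j$-th factor by $1-p$.

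*Step 2: truncation.* Let $A=\ell^{1/4}$ and, after $t$ tests, let
$$D_t=\prod_i\big(1-p+p\min\{L_i,A\}\big).$$
Since $pA=o(1)$, we have
$$\Pr\nolimits_\rho[\mathcal T>t]\ge\mathbb E_0[D_t;\mathcal T>t],\qquad \Pr\nolimits_\rho[\text{error},\mathcal T=t]\ge(1-o(1))\,\mathbb E_0[D_t;\mathcal T=t].\tag{5}$$

Let $h(L)=(L-1)^2$ for $L\le A$, and continue $h$ along its tangent line for $L>A$. The inequality $-\ln(1+y)\le-y+y^2$, valid for $y\ge-1/2$, gives
$$-\ln\big(1-p+p\min\{L,A\}\big)\le p(1-L)+p(L-A)_++p^2h(L).$$
By Lemma 11(b), there is a number $\epsilon_q\to0$ such that
$$\langle p(L_i-A)_+\rangle=\frac q{|\Gamma|}\int_\Gamma(L_i-A)_+\frac{d\rho}{\rho^3}\le\frac{1+\epsilon_q}{T_0}\,v(\tau_i,x_i).$$
Define
$$W_t=\sum_i\Big[\langle p(1-L_i)\rangle+\langle p^2h(L_i)\rangle+\frac{1+\epsilon_q}{T_0}\,v(\tau_i,x_i)\Big].$$
Untested candidates contribute zero, so $W_0=0$. By Jensen's inequality,
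$$\langle D_t\rangle\ge e^{-W_t}.\tag{6}$$

*Step 3: the drift of $W$ under $\Pr_0$.* A test changes only one candidate's three terms.

- The first term has mean increment zero, since $L_i$ is a likelihood ratio.
- The process $h(L_i)$ is nonnegative and has Itô drift at most $\lambda^2A^2$. So the second term has mean increment at most $\langle p^2\lambda^2A^2\rangle=O(q\ell^{-3/2})$. This is $o(1/T_0)$, because $|\Gamma|\le\ell$.
- The third term has mean increment at most $(1+\epsilon_q)/T_0$, by Lemma 11(a).

Hence $\mathbb E_0[W_{t+1}-W_t\mid\mathcal F_t]\le r$ on $\{\mathcal T>t\}$, where $r=(1+o(1))/T_0$. By Jensen's inequality,
$$\mathbb E_0[e^{-W_{t+1}}\mid\mathcal F_t]\ge e^{-r}e^{-W_t}\ge(1-r)e^{-W_t}\qquad\text{on }\{\mathcal T>t\}.\tag{7}$$

*Step 4: conclusion.* If $\mathcal T\le T$, then (7) gives $\mathbb E_0e^{-W_{\mathcal T}}\ge e^{-rT}$. Together with (5) and (6), this proves (a).

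In general, summing (7) and then using (5) and (6) gives
$$1\le\mathbb E_0e^{-W_{\mathcal T\wedge t}}+r\sum_{s<t}\mathbb E_0[e^{-W_s};\mathcal T>s]\le(1+o(1))\,\bar e+\langle\Pr\nolimits_\rho[\mathcal T>t]\rangle+r\bar T.$$
The middle term tends to zero as $t\to\infty$, which proves (b). ∎

**Proof of Corollary 6.** Take $b=1/2$, $q=2e/N$ and $\Gamma=I_q$. Stop the policy of Lemma 4 after $N$ tests. By Markov's inequality, it errs with probability at most $1/e+o(1)$. The given policy therefore has $\bar e\le1/e+o(1)$, and Theorem 5(a) yields
$$T\ge(1-o(1))\,T_0=(1-o(1))\frac{N\ln N}{2e\kappa}.$$
Finally, $2e\kappa<22.5$. ∎

### A.3 Proofs from Section 4.2

**Proof of Lemma 7.** Let $X_1,X_2,\dots$ be the candidate's results. Put $Y_i=X_i-b$ and $R_n=\sum_{i\le n}Y_i$. Note that $\sum_{i\le n}Y_i^2=n\sigma^2+(1-2b)R_n$. For $n\ge2$ define
$$U_n=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j=\frac{R_n^2-\sum_{i\le n}Y_i^2}{n(n-1)},\qquad f_n=(U_n)_+\,\mathbb 1[R_n>0],$$
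and set $f_1=1$. Each $f_n$ is a function of $S_n$ with values in $[0,1]$.

Let $\hat f_{n+1}=\mathbb E[f_n\mid S_{n+1}]$, which does not depend on $\theta$. We claim that $f_{n+1}\le\hat f_{n+1}$. This is clear if $n=1$ or $f_{n+1}=0$. Otherwise $R_{n+1}>|Y_i|$ for every $i\le n+1$, so $R_n>0$ whatever the order of the results. By exchangeability,
$$\hat f_{n+1}\ge\mathbb E[U_n\mid S_{n+1}]=U_{n+1}=f_{n+1}.$$

The rule keeps the candidate after her first test. After test $n+1$, it keeps her with probability $f_{n+1}/\hat f_{n+1}$, where $0/0=0$. By induction, the probability of being kept through test $n$, given $S_n$, is $f_n$. Thus $P_n(\theta)=\mathbb E_\theta f_n$.

(a) For $\theta>b$, the law of large numbers gives $f_n\to(\theta-b)^2$ almost surely. Hence $P_n(\theta)\to(\theta-b)^2$, and $P_n(\theta)$ is nonincreasing in $n$.

(b) We have
$$n(n-1)f_n\le\big(((R_n)_++1)^2-n\sigma^2\big)_+ .$$
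Let $d=(\theta-b)_+$. Couple the results so that $R_n\le R_n^0+B$, where $R_n^0$ has the law of $R_n$ at $\theta=b$, and $B$ is binomial with parameters $n$ and $d$. For every $\gamma>0$,
$$n(n-1)f_n\le\big((1+\gamma)((R_n^0)_++1)^2-n\sigma^2\big)_++(1+1/\gamma)B^2.$$
Here $\mathbb EB^2\le n^2d^2+nd\le2n^2d^2+1$.

By the central limit theorem and uniform integrability, the mean of the first term divided by $n\sigma^2$ tends to $\mathbb E((1+\gamma)Z_+^2-1)_+$. As $\gamma\to0$, this tends to
$$\int_1^\infty(z^2-1)\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\frac{e^{-1/2}}{\sqrt{2\pi}}=\frac1\kappa.$$
Choosing $\gamma$ small and then $n_*$ large proves (b). ∎

**Proof of Theorem 8.** By Lemma 1, it suffices for (1) to construct an informed policy that fits $H_N^+$ and has the stated error. Fix $\epsilon\in(0,1)$. Constants below depend only on $b$, $c$ and $\epsilon$. Put
$$Q=\sigma^2q_b(\mu)\in[\sigma^2c/N,\,1],\qquad \bar c=\frac{\kappa c}{(1+\epsilon)^2},\qquad M=\lceil\bar c/Q\rceil,\qquad m'=\lfloor m/2\rfloor.$$

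*The policy.* Take $M$ candidates and apply the rule of Lemma 7 to each, independently, for $m'$ rounds. Give each survivor $m-m'$ further tests, and hire the one who does best on these further tests.

The policy *aborts* if nobody survives, or if some round $n$ would test more than $k_n-1$ candidates. It then picks any candidate, completes her $m$ tests and hires her. So it always fits $H_N^+$. We analyze the process without aborts and bound the probability of an overflow separately.

*Overflows are unlikely.* We have $M\le\kappa N/((1+\epsilon)^2\sigma^2)+1$. For large $N$ this is at most $gN-1$, so the first $g$ rounds do not overflow. We may also assume that $g\ge n_*$.

Let $\alpha_n$ be the number of candidates kept after round $n$, which is a binomial variable. Since $MQ\le\bar c+1$, Lemma 7(b) gives a constant $C'$ such that
$$\mathbb E\alpha_n\le\frac N{(1+\epsilon)n}+C'\qquad(g\le n\le m').$$

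Let $n_0=g$ and $n_{j+1}=\lfloor(1+\epsilon/2)n_j\rfloor$. For those $j$ with $n_j\le m'$, put $x_j=N/n_j$. A round $n\in(n_j,n_{j+1}]$ tests at most $\alpha_{n_j}$ candidates, and it has
$$k_n-1\ge\frac{x_j}{1+\epsilon/2}+g-2.$$
Let $\epsilon'=(1+\epsilon/2)^{-1}-(1+\epsilon)^{-1}$. By Chebyshev's inequality, for large $N$ the probability that any of these rounds overflows is at most
$$\sum_j\frac{x_j+C'}{(\epsilon'x_j+g/2)^2}=O(1/g).$$
To obtain the last bound, split the sum at $x_j=g$, and use that the $x_j$ decrease geometrically and are at least $2/g$.

Rounds after $m'$ overflow only if $\alpha_{m'}\ge g$. This has probability $O(1/g)$ by Markov's inequality.

*A good candidate survives and is hired.* Let $\eta=(N\sqrt g)^{-1/2}$, so that $\eta^2=o(Q)$. By Lemma 7(a), each candidate has $\theta\ge b+\eta$ and survives with probability at least $Q-\eta^2$. The probability that there is no such candidate is at most
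$$e^{-M(Q-\eta^2)}\le e^{-\bar c}+o(1).$$

Suppose that there are at most $g$ survivors. By Hoeffding's inequality, each survivor's pass rate on the further tests differs from her skill by less than $\eta/2$, except with total probability $2g\,e^{-\sqrt g/4}=o(1)$. On this event, if some survivor has $\theta\ge b+\eta$, then the hire has $\theta>b$.

The error is thus at most $e^{-\bar c}+o(1)$, uniformly in $\mu$. Letting $\epsilon\to0$ proves (1).

For the upper bound in (2), choose $N=(1-o(1))T/\ln T$ so that $H_N^+$ uses at most $T$ tests. Apply (1) with constants increasing to $c$. For the lower bound, apply Theorem 5(a) with $q=c\ln T/T$ and $\Gamma=I_q$, for which $T/T_0\to\kappa c$. ∎

### A.4 Proofs from Sections 4.3 and 5

**Proof of Theorem 9.** The lower bound is Theorem 5(b) with $\Gamma=I_q$ and $\bar e\le\delta$.

For the upper bound, fix a small $\epsilon\in(0,\delta)$. With probability $\delta-\epsilon$, hire an untested candidate at once. This step serves only to gain the factor $1-\delta$. Otherwise run stages $j=1,2,\dots$ on fresh candidates, with
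$$N_j=\lceil3(1+\epsilon)^j\rceil,\qquad y_j=\big\lceil N_j\sqrt{\ln N_j}\big\rceil,\qquad t_j=\sqrt{\ln(j(j+1)/\epsilon)/y_j}.$$
Stage $j$ runs $H_{N_j}^+$. It then gives the winner $y_j$ new tests, and gives one test each to $y_j$ new candidates. It hires the winner if her pass rate on the new tests exceeds theirs by at least $t_j$. As $j\to\infty$, the stage costs at most $(1+o(1))N_j\ln N_j$ tests.

*Correctness.* For an unskilled winner, the difference of pass rates has negative mean. By Hoeffding's inequality, she is hired with probability at most $e^{-y_jt_j^2}=\epsilon/(j(j+1))$. The total error is therefore at most $\delta$.

For a skilled winner, the difference has mean $(1-p)\sigma\rho\ge\sigma\sqrt q/2$. Since $t_j\to0$, it follows from (1) that the policy stops almost surely.

*Cost.* Put $c_j=qN_j$ and let $q\to0$. If $c_j\ge\epsilon^2$, then $y_jq\ge\epsilon^2\sqrt{\ln N_j}$, whereas $y_jt_j^2=O(\ln\ln N_j)$. So a skilled winner is hired with probability $1-o(1)$, uniformly over these stages.

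Apply (1) to a sufficiently fine finite grid of values $c\in[\epsilon^2,1]$, and put $\kappa'=(1-\epsilon)\kappa$. For small $q$, every stage with $c_j\ge\epsilon^2$ then ends without a hire with probability at most $e^{-\kappa'\min\{c_j,1\}}$.

Let $r_j$ be the probability of reaching stage $j$, given that the stages are run. We divide the stages into three ranges.

- Stages with $c_j<\epsilon^2$ cost $O(\epsilon)\,\ell/q$ in total, by summing a geometric series.
- For $\epsilon^2\le c_j\le\sqrt\epsilon$, we have $r_j-r_{j+1}\ge(1-O(\sqrt\epsilon))\,\kappa c_jr_j$ and $\ln N_j\le\ell$. By telescoping, the expected cost of these stages is at most $(1+O(\sqrt\epsilon))\,\ell/(\kappa q)$.
- The values $c_j$ in the second range sum to at least $1/(2\sqrt\epsilon)$. So the first stage with $c_j>\sqrt\epsilon$ is reached with probability at most $e^{-\kappa'/(2\sqrt\epsilon)}$, and it costs at most $\ell/q$. From then on, $r_{j+1}\le e^{-\kappa'\sqrt\epsilon}r_j$, while $N_j\ln N_j$ grows by a factor of at most $1+2\epsilon$ per stage. These stages contribute $O(\sqrt\epsilon)\,\ell/q$.

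The expected number of tests is thus at most $(1-\delta+\epsilon)(1+O(\sqrt\epsilon))\,\ell/(\kappa q)$ for small $q$, with an absolute implied constant. Choosing $\epsilon$ small in terms of $\gamma$ completes the proof. ∎

**Proof of Corollary 10.** Apply Theorem 5(b) with $\Gamma=[\rho_1,\rho_2]$. Some $\rho\in\Gamma$ has expected cost at least $(1-\delta-o(1))\,2\ln(\rho_2/\rho_1)/(\kappa q)$. Divide by the bound $(2+o(1))/q$ of Lemma 4. ∎
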